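\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{palatino}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\<{\langle}
\def\>{\rangle}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Why Can a Mixture of Gaussians with Bounded Means Have So Many Modes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Kashyap and Krishnapur that finite mixtures of unit-variance Gaussians centred in $[-A,A]$ can have $\Omega(A^2)$ modes. Earlier proofs weigh an exponentially small Fourier coefficient against an exponentially small truncation error. Ours involves no approximation. It uses the facts that two densities with many equal moments cross many times, and that a Gaussian mixture divided by a wider Gaussian is a multiple of a Gaussian mixture. We also recover the variance-constrained and $d$-dimensional versions of the theorem, with explicit constants valid for all $A>0$.
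\end{abstract}

\maketitle

\section{Introduction}

Consider a channel that adds standard Gaussian noise to an input confined to $[-A,A]$. Smith \cite{Smith71} proved that the input distribution achieving the capacity of this channel has a finite number $N^*(A)$ of mass points. Dytso, Yagli, Poor and Shamai \cite{DYPS20} showed that $N^*(A)$ grows at most like $A^2$, and a recent preprint of Firdaus, Barletta and Dytso \cite{FBD26} gives a lower bound of order $A^{4/3}$.

The upper bound comes from counting the modes, or local maxima, of the output density. Writing $\phi(x)=\frac{1}{\sqrt{2\pi}}e^{-x^2/2}$, this density has the form
\begin{equation}\label{eq:mixture}
f(x)=\sum_k p_k\,\phi(x-a_k),
\end{equation}
where the sum is finite, the weights $p_k>0$ add up to $1$, and the centres $a_k$ lie in $[-A,A]$. Let $\mathsf{m}(A)$ be the largest number of modes of such a mixture.\footnote{Since $f$ is real-analytic and non-constant, all its local maxima are strict.} Dytso et al.\ proved that $\mathsf{m}(A)=O(A^2)$ as $A\to\infty$, and conjectured that the true growth is linear. Kashyap and Krishnapur \cite{KK20} refuted this by showing that $\mathsf{m}(A)\ge c_0A^2$ for some $c_0>0$ and all $A>0$. The purpose of this note is to give a simpler proof of their theorem, in the following form.

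\begin{proposition}\label{prop:1}
For every $A>0$, we have $\mathsf{m}(A)>A^2/8$.
\end{proposition}

\begin{remark}
We know of two earlier proofs of a quadratic lower bound. Kashyap and Krishnapur truncate an infinite sum of equally spaced Gaussians, whose oscillation they estimate by Poisson summation. Polyanskiy and Wu \cite[Section~5.4]{PW20}, in an independent and shorter argument, truncate a sinusoidal mixing density; a routine discretization then turns their example into a finite mixture. The two proofs follow the same plan. A Fourier computation produces a ripple of frequency $\omega$ and relative height about $e^{-\omega^2/2}$, a Gaussian tail estimate bounds the effect of truncation, and $\omega$ is tuned to $A$ so that the ripple survives. Our proof of Proposition~\ref{prop:1} has none of these steps, and its only estimate is that a sum of two numbers, each at most $\sqrt n$, is at most $2\sqrt n$. Unlike the earlier proofs, it does not say where the modes are.
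\end{remark}

Kashyap and Krishnapur also showed that quadratic growth persists under a variance constraint. Define $\mathsf{m}_{\#}(A)$ in the same way as $\mathsf{m}(A)$, but allowing only those mixtures whose mixing distribution $\sum_kp_k\delta_{a_k}$ has variance at most $1$.

\begin{proposition}\label{prop:2}
For every $A>0$, we have $\mathsf{m}_{\#}(A)>A^2/50$.
\end{proposition}

Their third result concerns $\mathsf{m}_d(A)$, the supremum of the number of modes over finite mixtures of Gaussians on $\R^d$ with identity covariance and centres in $[-A,A]^d$.

\begin{proposition}\label{prop:3}
For every $d\ge1$ and $A>0$, we have $\mathsf{m}_d(A)>8^{-d}A^{2d}$.
\end{proposition}

\subsection*{\emph{A sketch of the proofs.}}
Throughout, $Z$ is a standard Gaussian random variable. Take a finitely supported random variable $X$, independent of $Z$, such that
\begin{equation}\label{eq:moments}
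\E[X^j]=\E[Z^j]\qquad\text{for }0\le j\le 2n.
\end{equation}
The density $g$ of $(X+Z)/\sqrt2$ then shares its first $2n$ moments with $\phi$. This forces $g/\phi$ to exceed $1$ on at least $n+1$ separate intervals, and so to have at least $n+1$ modes. But $g/\phi$ is itself a multiple of a mixture of unit-variance Gaussians, centred at the values of $\sqrt2X$. Gauss--Hermite quadrature supplies such an $X$ with $|X|\le2\sqrt n$, and Proposition~\ref{prop:1} follows.

The values of this $X$ are the eigenvalues of a tridiagonal matrix. Changing one entry of the matrix puts nearly all the weight of the mixture on a single centre, which gives Proposition~\ref{prop:2}. Both proofs are in Section~\ref{sec:one}. Proposition~\ref{prop:3} follows by taking products, in Section~\ref{sec:d}.

The ingredients are classical. That equal moments force crossings is a basic principle of the theory of Chebyshev systems \cite{KS66}. The matrix description of Gauss quadrature is the one used by Golub and Welsch \cite{GW69}, and moving a node by altering the last diagonal entry is the device used for Gauss--Radau rules in \cite{Gol73}. Gauss--Hermite mixing distributions have been used to imitate a Gaussian by Wu and Verd\'u \cite{WV10} and by Wu and Yang \cite{WY20}, among others. The step that we have not seen elsewhere is to count the modes of the ratio $g/\phi$, regarded as a mixture in its own right.

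\section{Proof of Proposition~\ref{prop:1} and Proposition~\ref{prop:2}}\label{sec:one}

We begin by turning moments into modes.

\begin{lemma}\label{lem:modes}
Suppose that $X$ takes finitely many values $z_k$, with probabilities $w_k$, and satisfies \eqref{eq:moments}. Then
\[
F(x):=\sqrt2\,\sum_k\frac{w_k}{\phi(z_k)}\,\phi(x-\sqrt2z_k)
\]
has at least $n+1$ modes.
\end{lemma}

\begin{proof}
Expanding the squares shows that $\phi(x)\,\phi(x-\sqrt2z)=\phi(z)\,\phi(\sqrt2x-z)$. Hence
\[
F(x)\phi(x)=\sqrt2\,\sum_kw_k\,\phi(\sqrt2x-z_k),
\]
which is the density of $(X+Z)/\sqrt2$ for $Z$ independent of $X$. By \eqref{eq:moments} and the binomial theorem, the first $2n$ moments of $(X+Z)/\sqrt2$ do not change if $X$ is replaced by an independent copy of $Z$. They are therefore those of a standard Gaussian, so that
\begin{equation}\label{eq:orth}
\int_\R P(x)\bigl(F(x)-1\bigr)\phi(x)\,dx=0\qquad\text{for every polynomial $P$ of degree at most $2n$.}
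\end{equation}

Since $F$ vanishes at infinity, the set $\{F>1\}$ is a disjoint union of bounded open intervals $(s_i,t_i)$ with $F(s_i)=F(t_i)=1$. Each of them contains a mode. Suppose that there are at most $n$ of these intervals, and put $P(x)=\prod_i(x-s_i)(x-t_i)$, an empty product being $1$. Then $P<0$ where $F>1$, and $P\ge0$ elsewhere. The integrand in \eqref{eq:orth} is thus nowhere positive, and it is negative for large $|x|$. This is a contradiction.
\end{proof}

The random variable that we need is given by the Gauss--Hermite rule, whose short derivation we include. Recall that the normalized Hermite polynomials $h_k=(-1)^k\phi^{(k)}/(\sqrt{k!}\,\phi)$ are orthonormal for the inner product $\<P,Q\>=\E[P(Z)Q(Z)]$, have leading term $x^k/\sqrt{k!}$, and satisfy\footnote{The recurrence is the equation $\phi'=-x\phi$ differentiated $k$ times, and it gives the leading term. Orthonormality follows from $\sqrt{k!}\,\<P,h_k\>=\E[P^{(k)}(Z)]$, which is integration by parts.}
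\begin{equation}\label{eq:rec}
xh_k=\sqrt{k}\,h_{k-1}+\sqrt{k+1}\,h_{k+1}\qquad(k\ge0,\ h_{-1}:=0).
\end{equation}

\begin{lemma}\label{lem:quad}
For every integer $n\ge0$, there is a random variable $X$ satisfying \eqref{eq:moments} that takes at most $n+1$ values, all in $[-2\sqrt n,2\sqrt n]$.
\end{lemma}

\begin{proof}
On the space of real polynomials of degree at most $n$, let $J$ be the symmetric operator whose matrix in the basis $h_0,\ldots,h_n$ has entries
\[
J_{k-1,k}=J_{k,k-1}=\sqrt k\qquad(1\le k\le n)
\]
and zeros elsewhere. By \eqref{eq:rec}, $J$ multiplies polynomials of degree less than $n$ by $x$, so $J^ih_0=x^i$ for $0\le i\le n$. Choose an orthonormal eigenbasis $u_0,\ldots,u_n$ of $J$, with eigenvalues $z_0,\ldots,z_n$, and set $w_k=\<h_0,u_k\>^2$. For $0\le i,j\le n$,
\[
\sum_kw_kz_k^{i+j}=\<J^ih_0,J^jh_0\>=\<x^i,x^j\>=\E[Z^{i+j}].
\]
Thus the $w_k$ add up to $1$, and $X\sim\sum_kw_k\delta_{z_k}$ satisfies \eqref{eq:moments}. Finally, each $|z_k|$ is bounded by the largest absolute row sum of $J$, which is at most $2\sqrt n$.
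\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $n=\lfloor A^2/8\rfloor$, take $X$ from Lemma~\ref{lem:quad}, and form $F$ as in Lemma~\ref{lem:modes}, omitting any terms with $w_k=0$. The mixture $F/\int F$ has at least $n+1>A^2/8$ modes, and its centres satisfy $|\sqrt2z_k|\le\sqrt{8n}\le A$.
\end{proof}

\begin{remark}
A mixture of the form \eqref{eq:mixture} never has more modes than components \cite{Sil81},\cite{CW03}. The mixture above therefore has exactly $n+1$ of each, and no mixture attains as many modes with fewer components.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Let $n=\lfloor A^2/50\rfloor$. If $n=0$, a single Gaussian will do, so assume that $n\ge1$. In the proof of Lemma~\ref{lem:quad}, change the entry $J_{n,n}$ from $0$ to $7\sqrt n$. The operator remains symmetric, and its action on polynomials of degree less than $n$ is the same. So the resulting $X\sim\sum_kw_k\delta_{z_k}$ still satisfies \eqref{eq:moments}. By Lemma~\ref{lem:modes}, the mixture with centres $a_k=\sqrt2z_k$ and weights $p_k$ proportional to $w_ke^{z_k^2/2}$ has at least $n+1>A^2/50$ modes.

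To locate the centres, we use Gershgorin's theorem \cite[Theorem~6.1.1]{HJ13}: the eigenvalues lie in the union of the discs $|z-J_{k,k}|\le\sum_{l\ne k}|J_{k,l}|$, and a disc that is disjoint from the others contains exactly one eigenvalue, counted with multiplicity. After relabelling, this gives
\[
z_0,\ldots,z_{n-1}\in[-2\sqrt n,2\sqrt n],\qquad z_n\in[6\sqrt n,8\sqrt n].
\]
The centres thus lie in an interval of length $10\sqrt{2n}\le2A$. A translation brings them into $[-A,A]$ without changing the variance or the number of modes.

It remains to bound the variance. The monic polynomial $Q(x)=\prod_{k<n}(x-z_k)$ has $\<Q,h_n\>=\sqrt{n!}$. Hence, by \eqref{eq:moments},
\[
(n/e)^n\le n!\le\E[Q(Z)^2]=\E[Q(X)^2]=w_nQ(z_n)^2\le w_n(100n)^n,
\]
and so $w_n\ge(100e)^{-n}\ge e^{-6n}$. It follows that
\[
\sum_{k<n}p_k\le\frac{\sum_{k<n}w_ke^{z_k^2/2}}{w_ne^{z_n^2/2}}\le\frac{e^{2n}}{e^{-6n}e^{18n}}=e^{-10n}.
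\]
The variance of the mixing distribution is therefore at most $\sum_{k<n}p_k(a_k-a_n)^2\le200\,n\,e^{-10n}<1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:3}}\label{sec:d}

Let $f$ be the mixture constructed for Proposition~\ref{prop:1}. Multiplying out shows that $f(x_1)\cdots f(x_d)$ is a finite mixture of Gaussians with identity covariance, with weights $p_{k_1}\cdots p_{k_d}$ and centres $(a_{k_1},\ldots,a_{k_d})\in[-A,A]^d$. As $f$ is positive, this product has a strict local maximum at every point whose coordinates are all modes of $f$. There are more than $(A^2/8)^d$ such points. \qed

\section{A Concluding Remark}

The factor $\sqrt2$ was chosen only to keep the formulas short. For any $\rho,\sigma>0$ with $\rho^2+\sigma^2=1$, we have $\phi(z)\,\phi\bigl(\frac{y-\rho z}{\sigma}\bigr)=\phi(y)\,\phi\bigl(\frac{\rho y-z}{\sigma}\bigr)$. So the density of $\rho X+\sigma Z$, divided by $\phi(y)$, equals
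\[
\frac1\sigma\sum_k\frac{w_k}{\phi(z_k)}\,\phi\Bigl(\frac{\rho y-z_k}{\sigma}\Bigr),
\]
and the proof of Lemma~\ref{lem:modes} shows that this function has at least $n+1$ modes. In the variable $x=\rho y/\sigma$, it is a multiple of a unit-variance mixture with centres $z_k/\sigma$. Taking $\sigma$ close to $1$, we find that $\mathsf{m}(A)\ge n+1$ whenever $A>\max_k|z_k|$. With $n=\lceil A^2/4\rceil-1$, this improves Proposition~\ref{prop:1} to $\mathsf{m}(A)\ge A^2/4$.

The points $z_k$ in Lemma~\ref{lem:quad} are zeros of $h_{n+1}$, because $(x-z_k)u_k$ is a nonzero constant multiple of $h_{n+1}$ by \eqref{eq:rec}. Thus $N$ modes are possible as soon as $A$ exceeds the largest zero of $h_N$. For $N=2$ the condition is $A>1$, the familiar threshold for an equal mixture of Gaussians centred at $\pm A$ to be bimodal. We do not know whether the largest zero of $h_N$ is the exact threshold for every $N\ge2$.

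\end{document}
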